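# A Short Proof of the Performance Bound for Problem-Dependent Scenario Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bertsimas and Mundru showed that $n$ scenarios can be reduced to $m$ with problem-dependent divergence at most $\sqrt{M(n-m)/(n-1)}$. They assume that decisions lie in the unit ball, that the regret of a decision is at most $M/2$ times its squared distance from the optimum, and that the optimal decisions satisfy a spanning condition. Their proof rests on a clustering bound obtained by semidefinite programming. We give a self-contained proof of a few lines: pick one scenario, and move the $n-m$ cheapest others onto it. The proof needs no spanning condition, allows arbitrary probabilities, and uses only observed scenarios. Under the two remaining assumptions, the bound is attained in dimension $n-1$.

**Key words:** scenario reduction, problem-dependent divergence, two-stage stochastic optimization, Wasserstein distance

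## 1. Introduction

Many planning problems require a decision $z\in\mathcal Z$ before an uncertain quantity, such as demand, is observed. Given scenarios $\xi^1,\dots,\xi^n$ with probabilities $p_1,\dots,p_n$, the planner solves

$$\min_{z\in\mathcal Z}\ \sum_{i=1}^n p_i\,c(z;\xi^i).$$

In a two-stage model each term carries its own recourse problem, so it is useful to replace the $n$ scenarios by a smaller number $m$.

Bertsimas and Mundru (2023) judge such a replacement by the regret of using one scenario's optimal decision in another scenario. Their main guarantee, Theorem 3 of their paper, bounds the resulting divergence by $\sqrt{M(n-m)/(n-1)}$ when decisions lie in the unit ball, regret grows at most quadratically, and a spanning condition holds. It quantifies how the full sample is recovered as $m$ approaches $n$.

In this paper, we show that this guarantee follows from one inner-product estimate and one counting fact: the $n-m$ smallest of $n-1$ nonnegative numbers make up at most the fraction $(n-m)/(n-1)$ of their sum.

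### 1.1. Contributions

1. We prove the performance bound directly from the definitions (Theorem 1). We assume only the unit-ball and quadratic-regret conditions. The probabilities need not be equal, and the reduced distribution is explicit.

2. When means of optimal decisions are again optimal decisions, the original argument actually yields $M/2$ in place of $M$. We recover this by a short average over subsets (Theorem 2). Both constants are attained in dimension $n-1$ (Proposition 2).

3. The same average bounds the type-1 Wasserstein reduction error on the Euclidean unit ball (Corollary 1). In dimension at least $n-1$, the bound matches a lower bound of Rujeerapaiboon et al. (2022) and closes a gap that they left open.

### 1.2. Related Work

The only earlier proof of the performance bound that we know is the original one, which has three stages:

1. It rewrites scenario reduction as a set partitioning problem, using the redistribution rule of Dupačová et al. (2003).
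2. It uses the spanning condition to represent each cluster by a scenario whose optimal decision is the cluster's mean decision.
3. It applies Theorem 2 of Rujeerapaiboon et al. (2022), which bounds the optimal $m$-means cost of $n$ points in the unit ball.

The last stage contains the difficulty. Rujeerapaiboon et al. relax a max–min problem over point sets and partitions to a semidefinite program in the Gram matrix. They show that it has a permutation-invariant optimal solution, characterize when such a matrix is positive semidefinite, and solve the remaining linear program. Our proof of Theorem 1 uses none of the three stages.

Our ingredients have precedents. It is a standard fact in clustering that a well-chosen data point, used as a center, costs at most twice as much as the mean (Inaba et al. 1994, Arthur and Vassilvitskii 2007). Our first step is a unit-ball version of this fact. Rujeerapaiboon et al. prove the corresponding factor $\sqrt2$ between discrete and continuous reduction. For equal probabilities, that factor and their semidefinite bound would give another way to remove the spanning condition. Deleting scenarios that are cheap to move is the idea behind backward reduction (Dupačová et al. 2003, Heitsch and Römisch 2003). Our observation is that a single center and a single round of deletions already achieve the worst-case bound.

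In Section 4, the subset average is a weighted form of the textbook calculation of the expected sample variance under sampling without replacement (Cochran 1977). The regular simplex as an extremal example comes from Rujeerapaiboon et al., who also evaluate on it the partition into one large cluster and $m-1$ singletons.

Among recent papers, Peyrousset and Tran (2026) give conditions under which problem-dependent transport costs control optimal values, and Werner et al. (2026) compare such costs within forward selection. Our results concern the size of the divergence itself.

### 1.3. Notation

We write $[n]=\{1,\dots,n\}$, $x'y$ for the inner product, $\|\cdot\|$ for the Euclidean norm, and $\mathbb B$ for the closed unit ball of the relevant space. The point mass at $\xi$ is $\delta(\xi)$, and $\mathcal P(\mathcal X,m)$ is the set of distributions with at most $m$ atoms, all in $\mathcal X$. Throughout, $n\ge2$ and $1\le m\le n$. By repeating points if necessary, we write each $\mathbb P\in\mathcal P(\mathbb R^d,n)$ as $\sum_{i=1}^n p_i\delta(\xi^i)$ with every $p_i>0$.

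### 1.4. Structure of the paper

Section 2 gives the definitions, and Section 3 contains the whole proof of the performance bound. Section 4 treats refinements and tightness, and Section 5 concludes. Appendix EC.1 shortens the proof of a separate result of Bertsimas and Mundru on their convex upper bound.

## 2. Preliminaries

In this section, we recall the definitions of Bertsimas and Mundru (2023).

### 2.1. Problem-dependent divergence

Let $\mathcal Z\subseteq\mathbb R^{d_z}$ and $c:\mathcal Z\times\mathbb R^d\to\mathbb R$. For each $\xi$, we suppose that $c(\cdot;\xi)$ attains its minimum $c^*(\xi)$ over $\mathcal Z$, and we fix a minimizer $z^*(\xi)$. The symmetrized regret between two scenarios is

$$d_S(\xi,\zeta)=\tfrac12\Big(c(z^*(\zeta);\xi)-c^*(\xi)+c(z^*(\xi);\zeta)-c^*(\zeta)\Big).\tag{1}$$

It is nonnegative, and $d_S(\xi,\xi)=0$.

**Definition 1.** For $\mathbb P=\sum_i p_i\delta(\xi^i)$ and $\mathbb Q=\sum_j q_j\delta(\zeta^j)$, the problem-dependent divergence $\mathcal D_S\ge0$ is given by

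$$\mathcal D_S^2(\mathbb Q,\mathbb P)=\min_{\pi\ge0}\Big\{\sum_{i,j}\pi_{ij}\,d_S(\xi^i,\zeta^j)\ :\ \sum_j\pi_{ij}=p_i\ \ \forall i,\quad\sum_i\pi_{ij}=q_j\ \ \forall j\Big\}.$$

Thus the cost of any particular way of moving $\mathbb P$ to $\mathbb Q$ is an upper bound on $\mathcal D_S^2(\mathbb Q,\mathbb P)$.

### 2.2. Scenario reduction

**Definition 2.** The reduction error of $\mathbb P$ and the worst-case reduction error are given by

$$\mathbb C^2(\mathbb P,m)=\inf_{\mathbb Q\in\mathcal P(\mathbb R^d,m)}\mathcal D_S^2(\mathbb Q,\mathbb P),\qquad \mathbb C^2(m,n;c,\mathcal Z)=\sup_{\mathbb P\in\mathcal P(\mathbb B,n)}\mathbb C^2(\mathbb P,m).$$

## 3. Performance Bound

In this section, we prove the main result. We keep two of the hypotheses of Bertsimas and Mundru.

**Assumption 1.**

a. $\mathcal Z\subseteq\mathbb B$.

b. There is $M>0$ such that $c(z;\xi)-c^*(\xi)\le\frac M2\|z-z^*(\xi)\|^2$ for all $z\in\mathcal Z$ and all $\xi$.

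**Theorem 1.** *Under Assumption 1, for every $\mathbb P=\sum_{i=1}^n p_i\delta(\xi^i)$ there is a distribution $\mathbb Q$ on at most $m$ of the points $\xi^1,\dots,\xi^n$ such that*

$$\mathcal D_S^2(\mathbb Q,\mathbb P)\le M\,\frac{n-m}{n-1}.$$

*In particular, $\mathbb C(m,n;c,\mathcal Z)\le\sqrt{M\frac{n-m}{n-1}}$.*

*Proof.* Let $z_i=z^*(\xi^i)$ and $\bar z=\sum_i p_iz_i$. Since $\sum_j p_j\,\bar z'z_j=\|\bar z\|^2\ge0$, some index $j$ has $\bar z'z_j\ge0$. Moving the mass of $\xi^i$ to $\xi^j$ costs $w_i=p_i\,d_S(\xi^i,\xi^j)$. Applying Assumption 1b to both regrets in (1), and then Assumption 1a, gives

$$\sum_{i=1}^n w_i\ \le\ \frac M2\sum_{i=1}^n p_i\|z_i-z_j\|^2\ \le\ \frac M2\sum_{i=1}^n p_i\,(2-2z_i'z_j)\ =\ M(1-\bar z'z_j)\ \le\ M.$$

Hence the $n-m$ smallest of the $n-1$ numbers $w_i$, $i\ne j$, sum to at most $M\frac{n-m}{n-1}$. Move those $n-m$ scenarios to $\xi^j$, and leave the other $m$ in place at no cost. The resulting distribution is the required $\mathbb Q$. $\square$

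**Remark 1.** The last assertion of Theorem 1 is Theorem 3 of Bertsimas and Mundru (2023). They also assume that $z^*(\xi)$ is unique and that $z^*(\cdot)$ "spans" $\mathbb R^{d_z}$, and they use the latter to realize cluster means as optimal decisions. That condition needs interpretation, since a map into $\mathbb B$ cannot be onto $\mathbb R^{d_z}$, while linear spanning does not supply the means. Theorem 1 does not use it, so their conclusion holds under every interpretation.

## 4. Refinements

In this section, we show what is gained by moving scenarios to a mean, and we check that the constants are best possible. Theorem 1 does not depend on these results.

### 4.1. Merging at a mean

Fix points $x_1,\dots,x_n$ with positive probabilities $p_1,\dots,p_n$. For nonempty $I\subseteq[n]$, let

$$p_I=\sum_{i\in I}p_i,\qquad \bar x_I=\frac1{p_I}\sum_{i\in I}p_ix_i,\qquad V(I)=\sum_{i\in I}p_i\|x_i-\bar x_I\|^2.$$

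We use the classical identity

$$p_I\,V(I)=\sum_{i,l\in I,\ i<l}p_ip_l\|x_i-x_l\|^2,\tag{2}$$

both sides of which expand to $p_I\sum_{i\in I}p_i\|x_i\|^2-\|\sum_{i\in I}p_ix_i\|^2$.

**Proposition 1.** *If $x_1,\dots,x_n\in\mathbb B$ and $k\in[n]$, then*

$$\min_{|I|=k}V(I)\le\frac{k-1}{n-1}\qquad\text{and}\qquad\min_{|I|=k}p_I\,V(I)\le\frac{k(k-1)}{n(n-1)}.$$

*Proof.* Let $I$ be a uniformly random $k$-subset of $[n]$. It contains a given pair with probability $\frac{k(k-1)}{n(n-1)}$. Applying (2) to $I$ and to $[n]$ gives

$$\mathbb E[p_I\,V(I)]=\frac{k(k-1)}{n(n-1)}\,V([n])\le\frac{k(k-1)}{n(n-1)},$$

since $V([n])\le\sum_i p_i\|x_i\|^2\le1$. This proves the second bound. The first follows because $\mathbb E[p_I]=k/n$, so the left side is at least $\frac kn\min_{|I|=k}V(I)$. $\square$

**Theorem 2.** *Let Assumption 1 hold, let $\mathbb P=\sum_{i=1}^n p_i\delta(\xi^i)$, and put $x_i=z^*(\xi^i)$. Suppose that every mean $\bar x_I$ lies in the range of $z^*$, as it does when that range is convex. Then*

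$$\mathbb C^2(\mathbb P,m)\le\frac M2\cdot\frac{n-m}{n-1}.$$

*Proof.* By Proposition 1, some $I$ of size $n-m+1$ has $V(I)\le\frac{n-m}{n-1}$. Choose $\zeta$ with $z^*(\zeta)=\bar x_I$, and move the scenarios indexed by $I$ to $\zeta$. At most $m$ atoms remain, and by Assumption 1b the cost is at most $\frac M2V(I)$. $\square$

**Remark 2.** Definition 1 follows Equation (9) of Bertsimas and Mundru, which is the normalization used in their proof. Their Equation (14) omits the factor $\frac12$ of (1). Theorem 2 gives their bound in that normalization too, under the property of means that their proof uses.

### 4.2. Connection with Wasserstein scenario reduction

For $\ell\in\{1,2\}$, let $C_\ell(\mathbb P,m)$ be the type-$\ell$ Wasserstein distance from $\mathbb P$ to $\mathcal P(\mathbb R^d,m)$. That is, $C_\ell(\mathbb P,m)^\ell$ is the infimum in Definition 2 with $\|\xi-\zeta\|^\ell$ in place of $d_S(\xi,\zeta)$.

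**Corollary 1.** *Every $\mathbb P\in\mathcal P(\mathbb B,n)$ satisfies*

$$C_2(\mathbb P,m)\le\sqrt{\frac{n-m}{n-1}}\qquad\text{and}\qquad C_1(\mathbb P,m)\le\sqrt{\frac{(n-m)(n-m+1)}{n(n-1)}}.$$

*Proof.* Take $x_i=\xi^i$, and move the points in a set $I$ of size $k=n-m+1$ to $\bar x_I$. For $\ell=2$ the cost is $V(I)$. For $\ell=1$ it is $\sum_{i\in I}p_i\|x_i-\bar x_I\|\le\sqrt{p_IV(I)}$, by the Cauchy–Schwarz inequality. In each case, choose $I$ by Proposition 1. $\square$

For equal probabilities, the first bound is Theorem 2 of Rujeerapaiboon et al. (2022). Their Proposition 2 states that, for $d\ge n-1$, the worst case of $C_1$ over uniform $n$-point distributions in $\mathbb B$ is at least $\sqrt{(n-m)(n-m+1)/(n(n-1))}$. Their upper bound on $C_1$ was $\sqrt{(n-m)/(n-1)}$, and they conjectured that the lower estimate is the tighter one. Corollary 1 shows that the value in their Proposition 2 is exact for $d\ge n-1$.

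### 4.3. Tightness

**Proposition 2.** *Let $d=d_z=n-1$, $\mathcal Z=\mathbb B$ and $M>0$.*

a. *Some cost satisfying Assumption 1 has $\mathbb C^2(m,n;c,\mathcal Z)=M\frac{n-m}{n-1}$.*

b. *Some cost satisfying Assumption 1, for which $z^*$ has convex range, has $\mathbb C^2(m,n;c,\mathcal Z)=\frac M2\cdot\frac{n-m}{n-1}$.*

*Proof.* The upper bounds are Theorems 1 and 2. For the lower bounds, let $\mathbb P$ be uniform on the vertices $x_1,\dots,x_n$ of a regular simplex inscribed in the unit sphere, so that $\|x_i-x_l\|^2=\frac{2n}{n-1}$ for $i\ne l$. Given a map $\phi:\mathbb R^d\to\mathbb B$ that fixes these vertices, put $c(z;\xi)=\frac M2\|z-\phi(\xi)\|^2$. Then Assumption 1 holds, $z^*=\phi$, and $d_S(\xi,\zeta)=\frac M2\|\phi(\xi)-\phi(\zeta)\|^2$. Consider any $\mathbb Q$ with atoms among $\zeta^1,\dots,\zeta^m$.

For part a, let $\phi(\xi)$ be the vertex nearest to $\xi$, with ties broken by index. At least $n-m$ vertices differ from every $\phi(\zeta^j)$. Each of them contributes $\frac1n\cdot\frac M2\cdot\frac{2n}{n-1}=\frac M{n-1}$ to the cost of any transport plan.

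For part b, let $\phi$ be the projection onto $\mathbb B$. No plan costs less than assigning each $x_i$ to a nearest $\phi(\zeta^j)$. This assignment splits $[n]$ into at most $m$ nonempty groups. Since the mean minimizes the sum of squared distances, a group $I$ costs at least $\frac M2V(I)$, and $V(I)=\frac{|I|-1}{n-1}$ by (2). Summing over the groups gives at least $\frac M2\cdot\frac{n-m}{n-1}$. $\square$

The cost in part a is discontinuous in $\xi$, which Assumption 1 permits. We make no claim of tightness in lower dimensions or for narrower classes of costs.

## 5. Conclusion

When decisions lie in the unit ball and regret grows at most quadratically, the performance bound of Bertsimas and Mundru is achieved by moving $n-m$ scenarios onto one observed scenario. The proof needs no partition reformulation, spanning condition or semidefinite program. When means of optimal decisions are themselves optimal decisions, merging at a mean halves the bound on the squared divergence. Neither bound can be improved uniformly over dimensions under its assumptions.

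## References

Arthur D, Vassilvitskii S (2007) k-means++: The advantages of careful seeding. *Proceedings of the 18th ACM-SIAM Symposium on Discrete Algorithms*, 1027–1035.

Bertsimas D, Mundru N (2023) Optimization-based scenario reduction for data-driven two-stage stochastic optimization. *Operations Research* 71(4):1343–1361.

Cochran WG (1977) *Sampling Techniques*, 3rd ed. (Wiley).

Dupačová J, Gröwe-Kuska N, Römisch W (2003) Scenario reduction in stochastic programming. *Mathematical Programming* 95(3):493–511.

Elmachtoub AN, Grigas P (2022) Smart "predict, then optimize". *Management Science* 68(1):9–26.

Heitsch H, Römisch W (2003) Scenario reduction algorithms in stochastic programming. *Computational Optimization and Applications* 24(2–3):187–206.

Inaba M, Katoh N, Imai H (1994) Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *Proceedings of the 10th Symposium on Computational Geometry*, 332–339.

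Peyrousset N, Tran B (2026) Stability of two-stage stochastic programs under problem-dependent costs. *arXiv:2603.08087*.

Rujeerapaiboon N, Schindler K, Kuhn D, Wiesemann W (2022) Scenario reduction revisited: Fundamental limits and guarantees. *Mathematical Programming* 191:207–242. Statements are cited as in *arXiv:1701.04072*.

Werner Y, Morales JM, Pineda S, Roald L, Wogrin S (2026) Scenario reduction for two-stage stochastic mixed-integer programs. *arXiv:2607.11593*.

## EC.1. Optimality of the mean for the convex upper bound

Bertsimas and Mundru compute scenarios by minimizing a convex upper bound on the divergence. Their Theorem 2 concerns $m=1$ and $c(z;\xi)=\max\{z'\xi,0\}$, where the objective is $\mathbb E[L(\xi,\zeta)]$ with

$$L(\xi,\zeta)=\max\Big\{\max_{z\in\mathcal Z}z'(\xi-2\zeta),\,0\Big\}+2\max\{s(\xi)'\zeta,\,0\}.$$

Here $\mathcal Z$ is nonempty and compact, and $s(\xi)\in\arg\min_{z\in\mathcal Z}z'\xi$ is a measurable selection. Their proof shows that the mean of $\xi$ is a minimizer, using subdifferentials and a reflection argument of Elmachtoub and Grigas (2022). We keep the reflection and replace the subdifferential calculus by one pointwise inequality. The hypotheses below follow from their Assumption 5 and do not require a density. Like their proof, ours establishes optimality and does not address uniqueness.

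**Proposition EC.1.** *Let $\xi$ be integrable and symmetric about its mean $\bar\xi$. Suppose that $\min_{z\in\mathcal Z}z'\xi\le0$ almost surely and that $\min_{z\in\mathcal Z}z'\bar\xi\ge0$. Then $\bar\xi$ minimizes $\mathbb E[L(\xi,\zeta)]$ over $\zeta\in\mathbb R^d$.*

*Proof.* Let $\eta=2\bar\xi-\xi$, which has the same law as $\xi$. For every $\zeta$,

$$L(\xi,\zeta)\ \ge\ s(\eta)'(\xi-2\zeta)+2s(\xi)'\zeta.$$

Since $\mathbb E[s(\eta)]=\mathbb E[s(\xi)]$, the right side has expectation $\mathbb E[s(\eta)'\xi]$, which is finite and does not depend on $\zeta$. At $\zeta=\bar\xi$, equality holds almost surely. Indeed, $\xi-2\bar\xi=-\eta$, the hypotheses give $\max_{z\in\mathcal Z}z'(-\eta)=-s(\eta)'\eta\ge0$ almost surely, and $s(\xi)'\bar\xi\ge0$. $\square$
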